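\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{exam}{Example}[section]
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\newcommand{\W}{\mathcal{W}_2}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{Wasserstein Homogeneity Partitions:\\ Exact Characterization and Near-Optimal Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
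The Wasserstein homogeneity partition problem (WHOMP) asks for a split of $N=Kc$ points into $c$ subgroups of size $K$ that minimizes the mean squared Wasserstein distance between a subgroup and the whole sample. The main theorem of Xu and Strohmer states that the optimal splits are exactly the transversals of an optimal balanced $K$-means clustering. We show that this statement is false, and that the transversals are optimal only up to a factor of $2$, which is sharp. We replace it by a characterization valid for all data, and then remove the factor of $2$ algorithmically. For arbitrary data in any dimension, we compute a $(1+\varepsilon)$-optimal split in time $F(K,\varepsilon)$ times a polynomial. For samples from any density on $\R^d$, $d\ge3$, with enough moments, a single polynomial-time algorithm has approximation ratio tending to $1$ in probability, whatever the number of subgroups. For compactly supported densities in these dimensions and $K,c\to\infty$, the optimum is asymptotically half of the bound certified by the transversal construction.
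\end{abstract}

\section{Introduction}

The participants of your trial are enrolled and their covariates are on file. You still have to decide who goes to which arm, and you would like every arm to look like the whole cohort. A natural plan is to form blocks of similar participants and to send one member of each block to each arm. Even with the best possible blocks, this plan can leave twice the necessary imbalance. This paper explains why, and how to avoid the loss.

\subsection{Motivation}

Xu and Strohmer \cite{XS} measure imbalance by the squared Wasserstein distances between the arms and the sample, and call the resulting problem WHOMP. Their main result, \cite[Theorem 4.1]{XS}, asserts that the plan above produces exactly the optimal splits when the blocks solve balanced $K$-means. Its proof passes through \cite[Lemma 4.1]{XS}, whose first step treats $\W^2(X_q,\cdot)$ as additive over the subgroups. This function is only convex, and the theorem fails on nine points (Example~\ref{ex:nine}). Moreover, balanced $K$-means is itself NP-hard. We therefore return to the underlying question:
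\begin{itemize}
\item[] \emph{Which splits solve WHOMP, and can an efficient algorithm come arbitrarily close to their cost?}
\end{itemize}
Our contributions are the following.
\begin{itemize}
\item \textbf{Exact characterization} (Section~\ref{S:2}): Optimal splits are described by $c$ balanced clusterings, one for each arm. Using a single clustering costs a factor of at most $2$, and this is sharp.
\item \textbf{Approximation scheme} (Theorem~\ref{th:fpt}): For all data, a $(1+\varepsilon)$-optimal split can be found in time $F(K,\varepsilon)$ times a polynomial in the input length.
\item \textbf{Asymptotic optimality in polynomial time} (Theorem~\ref{th:main}): This is our main result. On samples from a density in dimension $d\ge3$, one polynomial-time algorithm attains $(1+o(1))$ times the optimum. No restriction is placed on $K$ or $c$, so two-arm trials are included.
\item \textbf{Value of the optimum} (Theorem~\ref{th:many}): With many large arms, almost every arm can be made asymptotically as close to the sample as the best $K$ equally weighted points.
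\end{itemize}

\subsection{Related Work}

The closest work is \cite{XS}. We know of no later correction of it, and of no approximation scheme for its objective. Recent papers on anti-clustering \cite{BGHY} and on balanced $K$-means \cite{LM} optimize different quantities. Balanced $K$-means has approximation schemes for fixed $K$ \cite{BJK}, but the transversal construction turns them only into $(2+\varepsilon)$-approximations for WHOMP. Our scheme uses three standard devices: reference centers from ordinary $K$-means \cite{Ding}, spectral dimension reduction \cite{CEMMP}, and enumeration of patterns as in bin packing \cite{FL}.

Our main algorithm is a dissection in the manner of Karp \cite{Karp}. The difficulty in its analysis is that an optimal solution may carry a net flux of mass across the cubes. The same difficulty separates the upper and lower constants for random bipartite matching in \cite{BB}; for that problem, equality of constants under different boundary conditions was recently established in \cite{HW,YXu}. In WHOMP the point sets to be matched are themselves chosen by the optimizer, and $c$ transport plans must be repaired together. We cancel the flux by alternating thin layers of opposite flux, an idea borrowed from laminates in the calculus of variations \cite{Mul}. Lemma~\ref{l:flux} adapts an argument of Goldman and Trevisan \cite[Lemma 3.4 and Proposition 5.2]{GT}. Parts (b) and (c) of Lemma~\ref{l:round} are discrete forms of known quantization bounds \cite{Chev,Qua}. The smoothing estimate behind Theorem~\ref{th:many} is a simple case of the phenomenon studied in \cite{CN}.

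\subsection{Preliminaries and Notation}

Let $x_1,\dots,x_N\in\R^d$, where $N=Kc$ and $c\ge2$. For $I\subseteq[N]$, let $X_I$ be the uniform probability measure on $(x_i)_{i\in I}$ and $m_I$ its mean, and put $X=X_{[N]}$. A \emph{split} $Q$ is a partition of $[N]$ into $c$ subgroups of size $K$. A \emph{balanced clustering} $P$ is a partition into $K$ clusters of size $c$. Set
\[
H(Q)=\frac1c\sum_{q\in Q}\W^2(X_q,X),\qquad V(P)=\frac1K\sum_{p\in P}\Var(X_p),
\]
with minima $H^*$ and $V^*$. WHOMP is the problem of minimizing $H$. The set $\mathcal Q(P)$ of \emph{transversal splits} consists of the splits in which each subgroup meets each cluster of $P$ once.

We use $\W$ for finite measures of equal mass. It is a metric, and $\W^2$ is positively homogeneous and subadditive in the pair of measures. By Birkhoff's theorem, two measures made of equally many atoms of equal mass, listed with repetition, have an optimal coupling that is a bijection. In particular, $\W(X,X_q)$ is attained by a $c$-to-one map $[N]\to q$. We also use three known estimates.
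\begin{enumerate}
\item[(E1)] If compactly supported densities $\alpha_t=(1-t)\alpha_0+t\alpha_1$ satisfy $\partial_t\alpha_t+\dv J=0$ in distributions, then $\W^2(\alpha_0,\alpha_1)\le\int_0^1\!\int|J|^2/\alpha_t$ \cite[Theorem 8.3.1]{AGS}.
\item[(E2)] For $d\ge3$, the expected $\W^2$ between the uniform law on $[0,1]^d$ and the empirical law of $n$ independent samples from it is at most $Cn^{-2/d}$ \cite{GT}.
\item[(E3)] If $\gamma=\mathcal N(0,s^2\mathrm{Id})$, then $\W^2(\alpha,\gamma)\le2s^2\mathrm{KL}(\alpha\|\gamma)\le 2s^2\chi^2(\alpha\|\gamma)$ for every probability measure $\alpha$ \cite{Tal}.
\end{enumerate}
We write $|B|$ for volume and $\|\nu\|$ for the total variation norm. The $M$-grid is the partition of $\R^d$ into half-open cubes with corners in $M\Z^d$. Constants $C$ may depend on $d$, on the sampling density and on its moment exponent, but never on $K$ or $c$. For real-valued inputs, time is counted in arithmetic operations.

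Section~\ref{S:2} characterizes the optimal splits. Section~\ref{S:3} gives the approximation results, and Section~\ref{S:4} lists the main algorithm. The longer proofs are in the appendices.

\section{WHOMP and Balanced K-means}\label{S:2}

\subsection{Characterization of the Optimal Splits}

Let $\mathbf P=(P_1,\dots,P_c)$ be a tuple of balanced clusterings. It has $N$ centroids $m_p$, indexed by the pairs $(j,p)$ with $p\in P_j$. Let $Z_{\mathbf P}$ be their uniform law. A bijection $a$ from these pairs to $[N]$ \emph{induces} the split with subgroups $q_j=\{a(j,p):p\in P_j\}$.

\begin{thm}[Exact Characterization]\label{th:char}
For every data set,
\begin{equation}\label{eq:char}
H^*=\min_{\mathbf P}\Big\{\frac1c\sum_{j=1}^cV(P_j)+\W^2(X,Z_{\mathbf P})\Big\}.
\end{equation}
A split is optimal if and only if it is induced by an optimal matching between $Z_{\mathbf P}$ and $X$ for some minimizer $\mathbf P$.
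\end{thm}

\begin{proof}
Given $(\mathbf P,a)$, send each index of $p\in P_j$ to $a(j,p)$. This gives a $c$-to-one map $[N]\to q_j$ for each $j$, and every split equipped with such maps arises in this way. The average transport cost of the maps is
\begin{equation}\label{eq:cost}
\frac1{cN}\sum_{j,p}\sum_{i\in p}|x_i-x_{a(j,p)}|^2=\frac1c\sum_jV(P_j)+\frac1N\sum_{j,p}|x_{a(j,p)}-m_p|^2 .
\end{equation}
Minimizing over the maps for a fixed split $Q$ gives $H(Q)$. Minimizing over $a$ for fixed $\mathbf P$ gives the expression in \eqref{eq:char}. Both claims follow.
\end{proof}

\subsection{The Price of a Single Clustering}

The construction of \cite{XS} is the special case $P_1=\dots=P_c$.

\begin{coro}[Factor Two]\label{co:two}
For every balanced clustering $P$ and every $Q\in\mathcal Q(P)$,
\[
V^*\le H^*\le H(Q)\le2V(P).
\]
If $d=1$ and $P$ consists of consecutive blocks of the sorted data, then $H(Q)=H^*=2V^*$.
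\end{coro}

\begin{proof}
The first inequality follows from \eqref{eq:char}. For the last, take $P_j=P$ and $a(j,p)\in q_j\cap p$ in \eqref{eq:cost}. On the line, monotone maps are optimal. Hence \eqref{eq:char} is minimized when every $P_j$ is the sorted clustering $P$, and then $\W^2(X,Z_{\mathbf P})=V(P)$. Thus $2V(P)=H^*\le2V^*$.
\end{proof}

\begin{exam}[No transversal split is optimal]\label{ex:nine}
Let $K=c=3$. For $i\in\Z/9\Z$, put $x_i=(6e_i+6e_{i+1},\,5e'_{i\bmod3})\in\R^9\times\R^3$, where $e_i,e_i'$ are standard basis vectors. The squared distance between distinct points is $122$ if $i-j=\pm1$, is $144$ if $i-j=\pm3$, and is $194$ otherwise.

The three squared distances in a residue class modulo $3$ add up to $432$. In any other triple they add up to at least $438$. So the unique optimal clustering $P$ consists of the residue classes.

On the other hand, each member $a$ of a subgroup receives three distinct points. Their squared distances to $x_a$ add up to at least $244$, with equality only for $\{a-1,a,a+1\}$. These triples partition the data exactly when the subgroup is a residue class. Hence the unique optimal split is $P$ itself, which is not in $\mathcal Q(P)$.
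\end{exam}

The algorithm WHOMP Random of \cite{XS} draws $Q$ uniformly from $\mathcal Q(P)$. It can lose the full factor of $2$, already in the plane with three arms.

\begin{prop}[Sharpness]\label{p:sharp}
Fix an odd $c\ge3$, and let the data be the vertices of a regular $N$-gon. If $P$ is an optimal balanced clustering and $Q$ is uniform in $\mathcal Q(P)$, then $H(Q)/H^*\to2$ in probability as $K\to\infty$.
\end{prop}

The hardness argument in \cite{XS} relies on the characterization refuted above. Its conclusion is nevertheless correct.

\begin{prop}[Hardness]\label{p:hard}
Computing $H^*$ is NP-hard, even for $c=4$ and binary data.
\end{prop}

Both propositions are proved in Appendix~\ref{A:2}.

\section{Overcoming the Factor of Two}\label{S:3}

\subsection{Arbitrary Data}

\begin{thm}[Approximation Scheme]\label{th:fpt}
There is a deterministic algorithm that, given data in any dimension and $\varepsilon>0$, returns a split with $H(Q)\le(1+\varepsilon)H^*$. Its running time is a computable function $F(K,\varepsilon)$ times a fixed polynomial in the input length.
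\end{thm}

The proof is in Appendix~\ref{A:fpt}.

\subsection{Large Samples}

\begin{thm}[Asymptotic Optimality in Polynomial Time]\label{th:main}
Let $d\ge3$, and let $\rho$ be a probability density on $\R^d$ with a finite moment of some order $\theta>2d/(d-2)$. Let the data be independent samples from $\rho$. Algorithm~\ref{alg} is deterministic, runs in polynomial time and does not use $\rho$ or $\theta$. Its output $Q$ satisfies
\[
H(Q)/H^*\longrightarrow1\quad\text{in probability}
\]
along every sequence of pairs $(K,c)$ with $c\ge2$ and $N=Kc\to\infty$.
\end{thm}

The theorem covers, for example, all mixtures of finitely many nondegenerate Gaussians. From now on we assume $d\ge3$ and rescale, writing $x_i=K^{1/d}\hat x_i$ with $\hat x_i\sim\rho$. Put
\[
\mu_I=\frac1c\sum_{i\in I}\delta_{x_i},\qquad\mu=\mu_{[N]}.
\]
If $|I|=kc$, the \emph{total cost} of a split $(q_j)$ of $I$ is $\frac1c\sum_j\W^2(c\mu_{q_j},\mu_I)$, which is $k$ times its value of $H$. Let $h(I)$ be the least total cost, and put $h^*=h([N])=KH^*$. If we merge splits of disjoint sets arm by arm, the total cost is at most the sum of their total costs.

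For a finitely supported measure $\nu$, write $\langle\nu\rangle=\sum_x\dist(\nu(\{x\}),\Z)$.

\begin{lem}[Rounding]\label{l:round}\leavevmode
\begin{enumerate}
\item[(a)] If $\nu$ has integer mass and lies in a cube of side $M$, there is an integer-valued measure $\omega$ of the same mass with $\W^2(\nu,\omega)\le CM^2(1+\langle\nu\rangle)^{1-2/d}$.
\item[(b)] Any $kc$ points in a cube of side $M$ can be grouped in polynomial time into clusters of size $c$ with $\sum_p\Var(X_p)\le CM^2k^{1-2/d}$.
\item[(c)] Any $kc$ points can be grouped in polynomial time into clusters of size $c$ such that, for every $\theta>2d/(d-2)$,
$\sum_p\Var(X_p)\le Ck^{1-2/d-2/\theta}\big(\frac1c\sum_i|x_i|^\theta\big)^{2/\theta}$.
\end{enumerate}
\end{lem}

Part (c) and Corollary~\ref{co:two} give
\begin{equation}\label{eq:upper}
\E h^*\le C_0K
\end{equation}
for a constant $C_0$. To cut an optimal solution into pieces, we need a relaxed notion of solution.

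\begin{defi}[Routing]
A \emph{routing} of $I$ is an array $y=(y_{ij})_{i\in I,j\in[c]}$ of points of $\R^d$. Its \emph{arc} $(i,j)$ starts at $x_i$, ends at $y_{ij}$, and has mass $c^{-2}$ and displacement $\xi_{ij}=y_{ij}-x_i$. To \emph{collapse} the arc is to set $y_{ij}=x_i$. With $\nu_j=\frac1c\sum_i\delta_{y_{ij}}$ and $\bar\nu=\frac1c\sum_j\nu_j$, define
\[
e(y)=\frac1{c^2}\sum_{i,j}|\xi_{ij}|^2,\qquad g_0(y)=\frac1c\sum_j\langle\nu_j\rangle,\qquad g(y)=g_0(y)+\|\bar\nu-\mu_I\|.
\]
Fix a smooth even probability density $\eta$ supported in the open unit ball, and put $\eta_s=s^{-d}\eta(\cdot/s)$. The \emph{flux} of $y$ at scale $s$ is
\[
J_y(z)=\frac1{c^2}\sum_{i,j}\xi_{ij}\int_0^1\eta_s(z-x_i-t\xi_{ij})\,dt .
\]
\end{defi}

An optimal split and its transport maps, chosen by a fixed tie-breaking rule, give the \emph{optimal routing}. It has $e=h^*$, $\nu_j=c\mu_{q_j}$ and $\bar\nu=\mu$. The next two lemmas go in the other direction. They turn a routing into a split when $g$ is small and the flux is nearly divergence-free.

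\begin{lem}[Completion]\label{l:complete}
Suppose that $c$ divides $|I|$ and all $y_{ij}$ lie in a cube of side $M$. Then
\[
\sqrt{h(I)}\le\sqrt{e(y)}+\W(\bar\nu,\mu_I)+CM(1+g_0(y))^{1/2-1/d}.
\]
\end{lem}

\begin{lem}[Flux Estimate]\label{l:flux}
Let $U\in L^2(\R^d;\R^d)$ be divergence-free, and suppose that $U$ and $J_y$ vanish outside a cube $B$. Put $\lambda'=|I|/(c|B|)>0$. For $0<\delta\le\frac12$,
\[
\W(\bar\nu,\mu_I)\le C\Big(\sqrt\delta\,\W(\mu_I,\lambda'\one_B)+s\sqrt{g(y)}+(\delta\lambda')^{-1/2}\|J_y-U\|_2\Big).
\]
\end{lem}

In each cube $B$ of a grid, \emph{set aside} fewer than $c$ points, those with the largest indices, so that the set $I_B$ of \emph{retained} indices has size $k_Bc$ for an integer $k_B$. Let $e_B$ be the contribution to $h^*$ of the optimal arcs that start in $B$. The key step is that most cubes can be solved on their own at almost this cost.

\begin{lem}[Localization]\label{l:local}
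Under the hypotheses of Theorem~\ref{th:main}, for each $\varepsilon>0$ there are $A,M_0,K_0$ with the following property. For all $K\ge K_0$ and $c\ge2$ there is a nonrandom integer $M\le M_0$ with $M^d\ge A/\varepsilon$ such that the cubes of the $M$-grid violating
\begin{equation}\label{eq:good}
A^{-1}\le\mu(B)/|B|\le A,\qquad h(I_B)\le e_B+\varepsilon\mu(B)
\end{equation}
contain an expected fraction at most $\varepsilon$ of the sample.
\end{lem}

The four lemmas are proved in Appendix~\ref{A:3}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Algorithm~\ref{alg} uses a parameter $b=b(N)\to\infty$, and its ratio is at most $1+1/b$ when $K\le b$. So we may assume that $K>b$, and hence that $K\to\infty$.

Fix $\varepsilon$ and take $A,M$ from Lemma~\ref{l:local}. For large $N$ we have $AM^d\le b$. The algorithm then tries this grid and applies Theorem~\ref{th:fpt} to every cube satisfying \eqref{eq:good}. These cubes cost at most $(1+1/b)(h^*+\varepsilon K)$ in total.

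Call the other cubes bad. Each costs at most $CM^2k_B^{1-2/d}$, by Lemma~\ref{l:round}(b). Put $u_B=1+K^{-1/d}\dist(0,B)$. Since $\theta(d-2)/2>d$ and $M\le K^{1/d}$, we have $\sum_BM^du_B^{-\theta(d-2)/2}\le CK$. H\"older's inequality gives
\[
\sum_{B\text{ bad}}M^2k_B^{1-2/d}\le(CK)^{2/d}\Big(\sum_{B\text{ bad}}k_Bu_B^\theta\Big)^{1-2/d}\le CK\Big(\frac1N\sum_{x_i\text{ in a bad cube}}(1+|\hat x_i|)^\theta\Big)^{1-2/d}.
\]
By Jensen's inequality and the integrability of $(1+|\hat x_1|)^\theta$, the expectation is at most $\beta(\varepsilon)K$, where $\beta(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $k_0c$ points be set aside. At most $AK/M^d\le\varepsilon K$ cubes satisfy \eqref{eq:good}, so $\E k_0\le2\varepsilon K$. By Lemma~\ref{l:round}(c) and H\"older's inequality, these points have expected cost at most $C\varepsilon^{1-2/d-2/\theta}K$. Adding the three bounds, using \eqref{eq:upper} and letting $\varepsilon\to0$, we obtain $\E[H(Q)-H^*]\to0$ in the rescaled coordinates.

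It remains to bound $H^*$ from below. Fix $u>0$, and call an index $a$ crowded if more than $(c-1)/2$ other points lie within distance $u$ of $x_a$. By Markov's inequality, this has probability at most $\pi(u)=\E\min\{1,Cu^d\rho^*(\hat x_1)\}$, where $\rho^*$ is the Hardy--Littlewood maximal function of $\rho$. Since $\rho^*$ is finite almost everywhere, $\pi(u)\to0$ as $u\to0$. An index that is not crowded receives $c$ distinct points, whose squared distances to it add up to at least $cu^2/4$. With probability at least $1-2\pi(u)$, at most half of the indices are crowded. Therefore
\begin{equation}\label{eq:lower}
\Pb(H^*<u^2/8)\le2\pi(u),
\end{equation}
and the theorem follows.
\end{proof}

\subsection{Many Subgroups}

The number $V^*$ is the least squared distance from $X$ to any $K$ equally weighted points. On the line, $H^*=2V^*$ for all data. In dimension at least three, large samples with many arms reach the other end of the range in Corollary~\ref{co:two}.

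\begin{thm}[Value of the Optimum]\label{th:many}
Let $d\ge3$, and let the data be independent samples from a compactly supported density. If $K\to\infty$ and $c\to\infty$, at any rates, then $H^*/V^*\to1$ in probability.
\end{thm}

The proof is in Appendix~\ref{A:many}. Every subgroup satisfies $\W^2(X_q,X)\ge V^*$. So in this regime, with probability tending to one, all but a vanishing fraction of the subgroups returned by Algorithm~\ref{alg} are within a factor $1+o(1)$ of optimal quantizers of $X$.

\section{Algorithm Design}\label{S:4}

Take an explicit function $F$ in Theorem~\ref{th:fpt}, increasing in $K$ and $1/\varepsilon$. Let $b$ be the largest integer in $[1,N]$ with $F(b,1/b)\le N$, or $b=1$ if there is none. Then $b\to\infty$, and every call to Theorem~\ref{th:fpt} below takes polynomial time.

\begin{algo}[WHOMP Dissection]\label{alg}
\textbf{Input:} the unscaled data and the number $c$ of subgroups.
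\begin{description}
\item[Step 1:] If $K\le b$, return the split of Theorem~\ref{th:fpt} with $\varepsilon=1/b$.
\item[Step 2:] For each $M=1,\dots,b$, build a candidate from the grid of side $MK^{-1/d}$.
\begin{enumerate}
\item[(i)] In each occupied cube $B$, retain the indices $I_B$ defined before Lemma~\ref{l:local}.
\item[(ii)] If $k_B\le b$, split $I_B$ by Theorem~\ref{th:fpt} with $\varepsilon=1/b$. Otherwise take a transversal split of the clustering in Lemma~\ref{l:round}(b).
\item[(iii)] Cluster the set-aside points by Lemma~\ref{l:round}(c), and take a transversal split.
\item[(iv)] Merge all these splits arm by arm.
\end{enumerate}
\end{description}
\textbf{Output:} the candidate with the smallest value of $H$.
\end{algo}

Assigning the treatments to the subgroups by a uniformly random permutation leaves $H$ unchanged and gives each participant each treatment with probability $1/c$.

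\section*{Future Directions}

\begin{itemize}
\item \textbf{The plane}: Sorting solves $d=1$, and Theorem~\ref{th:main} covers $d\ge3$. We do not prove asymptotic optimality for $d=2$ with unrestricted $K$. In the plane the set-aside points are no longer cheap to cluster among themselves.
\item \textbf{Practical rates}: The function $F$ and the scales in Lemma~\ref{l:local} are very large. Useful bounds at realistic sample sizes remain to be found.
\end{itemize}

\appendix

\section{Appendix: Proofs of Results in Section \ref{S:2}}\label{A:2}

\subsection{Proof of Proposition \ref{p:sharp}}

Scale the circle to have circumference $N$, and put $v=(c^2-1)/12$. A set $p$ of $c$ vertices has least variance when $|m_p|$ is largest. It must then consist of $c$ vertices with the largest projections on $m_p$, and these are consecutive. So $P$ consists of blocks of consecutive vertices, and $V^*\to v$. The split into residue classes modulo $c$ costs at most $v+o(1)$, since each member can receive the block centered at it. Hence $H^*\to v$.

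Number the vertices so that the blocks of $P$ are centered at the multiples of $c$. A given subgroup of the random split consists of the vertices $kc+u_k$, where the $u_k$ are independent and uniform on the integers in $(-c/2,c/2)$. Its cost is at most $c^2$, so every chord used by an optimal map has length at most $c\sqrt N=o(N)$. The cost is therefore at least $1-o(1)$ times the optimal cost for squared arc length.

For squared arc length, some optimal matching between two multisets on a circle is an order-preserving matching of their periodic lifts to $\R$ \cite{DSS}. Here such a matching sends the block centered at $kc+t$ to $kc+u_k$, for a single integer $t$. Its cost is $v+\frac1K\sum_k(u_k-t)^2$. The last term is at least the empirical variance of the $u_k$, which tends to $v$ in probability. Together with $H(Q)\le2V^*$, this gives $H(Q)\to2v$. \qed

\subsection{Proof of Proposition \ref{p:hard}}

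It is NP-complete to decide whether a cubic graph covers $K_4$, that is, whether it has a $4$-coloring in which every closed neighborhood contains all four colors \cite{KPT}. We may assume that its order $N$ is divisible by $4$. Represent each vertex by its edge-incidence vector. The squared distance between distinct vertices is $4$ if they are adjacent and $6$ otherwise. With $c=4$, each member of a subgroup receives points at total squared distance at least $12$, with equality only for its closed neighborhood. By \eqref{eq:cost}, $H^*\ge3$. Equality holds exactly when, for some split, the closed neighborhoods of each subgroup partition the vertices. This is the covering condition. \qed

\section{Appendix: Proofs of Results in Section \ref{S:3}}\label{A:3}

\subsection{Proof of Theorem \ref{th:fpt}}\label{A:fpt}

In this proof $d$ is arbitrary, $\varepsilon\le\frac12$, and all implied constants are absolute.

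\emph{Reference centers.} Ordinary $K$-means has a deterministic polynomial-time constant-factor approximation \cite{Kan}. It gives a set $T$ of at most $K$ points with $\frac1N\sum_i\dist(x_i,T)^2=O(V^*)$. Replace each centroid $m_p$ of an optimal balanced clustering by its nearest point $t_p\in T$. For $i\in p$, we have $|x_i-t_p|\le2|x_i-m_p|+\dist(x_i,T)$. So by trying all tuples in $T^K$ we find $(t_1,\dots,t_K)$ whose uniform law $Y$ satisfies $\W^2(Y,X)=O(V^*)$.

If this cost is zero, any transversal split of the associated clustering is optimal. Otherwise, measure squared lengths in units of this cost. Then $\W(Y,X)=1$, and $H^*$ is bounded below by an absolute constant. It suffices to achieve additive error $O(\varepsilon)$.

\emph{Dimension reduction.} Put $\gamma=\varepsilon^2/K$, and start with $S=\operatorname{span}(t_1,\dots,t_K)$. Let $z_i$ be the component of $x_i$ orthogonal to $S$, and let $\Sigma=\frac1N\sum_iz_iz_i^\top$. Then $\tr\Sigma\le1$. If $\tr\Sigma^2>\gamma^2$, some $i$ satisfies $z_i^\top\Sigma z_i>\gamma^2|z_i|^2$, and adding $x_i$ to $S$ lowers $\tr\Sigma$ by more than $\gamma^2$. Repeating this, we reach a subspace with $\dim S\le K+\gamma^{-2}$ and $\|\Sigma\|_{\rm op}\le\gamma$.

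Consider any split with transport maps, and let $p(a)$ be the set of $c$ indices sent to $a$. Projecting the data onto $S$ lowers the cost \eqref{eq:cost} by
\[
2\tr\Sigma-\frac2{cN}\sum_a\sum_{i\in p(a)}\langle z_i,z_a\rangle .
\]
By Cauchy--Schwarz, the inner sum has absolute value at most $\sqrt{cN\gamma}\,|z_a|$. So the second term has absolute value at most $2\sqrt{K\gamma}=2\varepsilon$. The first term does not depend on the split. We may therefore replace the data by their projections, for which $\W(Y,X)\le1$ and $H^*\le2$.

\emph{Patterns.} At most $\varepsilon^2c$ points are farther than $\sqrt K/\varepsilon$ from all the $t_k$. Choose a maximal $\varepsilon$-separated subset of the other points, and give each of those points a \emph{type}, namely a chosen point within distance $\varepsilon$. A \emph{pattern} is a multiset of $K$ types. By a volume bound in $S$, the number $n$ of patterns is bounded in terms of $K$ and $\varepsilon$.

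Put $u=\lceil\varepsilon^2c/n\rceil$. Enumerate all ways to give each pattern a multiplicity divisible by $u$ such that the multiplicities add up to $c-c_0$ with $0\le c_0\le2\varepsilon^2c$. There are at most $(n/\varepsilon^2+1)^n$ choices. For each choice, create $c$ subgroups with $K$ slots each.
\begin{itemize}
\item The slots of a copy of a pattern accept only points of the prescribed types. Its \emph{score} is the squared Wasserstein distance from the uniform law of the pattern to $X$.
\item The slots of the $c_0$ \emph{free} subgroups accept any points. If slot $k$ holds $x_{a_k}$, the score is $\frac1K\sum_k|x_{a_k}-t_k|^2$.
\end{itemize}
A minimum-cost bipartite matching finds the filling of least average score, if a filling exists. Return the best filling over all choices.

For a pattern subgroup $q$, the square root of its score differs from $\W(X_q,X)$ by at most $\varepsilon$. For a free subgroup, with its points in the best order, the difference is at most $\W(Y,X)\le1$. By Minkowski's inequality, the square root of the average score differs from $\sqrt{H(Q)}$ by at most $\sqrt{\varepsilon^2+c_0/c}\le2\varepsilon$.

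An optimal split is itself a filling for one of the choices. Indeed, declare free the at most $\varepsilon^2c$ subgroups that contain a point without a type. Then round each multiplicity down to a multiple of $u$, which frees at most $(u-1)n\le\varepsilon^2c$ more. Hence the output satisfies $\sqrt{H(Q)}\le\sqrt{H^*}+4\varepsilon$, as required. \qed

\subsection{Proof of Lemma \ref{l:round}}

(a) Let $\omega_0$ be an integer-valued measure with $\|\nu-\omega_0\|=g:=\langle\nu\rangle$. Choose $\ell$ with $2^{\ell d}\le1+g<2^{(\ell+1)d}$. In each dyadic subcube $D$ of side $M2^{-\ell}$, add or delete unit atoms of $\omega_0$ until its mass is $\lfloor\nu(D)\rfloor$. At most $(\nu-\omega_0)^+(D)$ atoms are added, so the excess of the modified measure over $\nu$ is at most $|\nu-\omega_0|(D)$. Fill its atoms by moving at most that much $\nu$-mass within $D$. This leaves less than one unit of unused mass in $D$.

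Now go up the dyadic tree. Each cube receives less than $2^d$ units of unused mass from its children. It gathers the integer part at one of its points and passes the rest to its parent. Nothing remains at the root. The total cost is at most
\[
dM^2\Big(g4^{-\ell}+\sum_{i<\ell}2^{d(i+1)}4^{-i}\Big)\le CM^2(1+g)^{1-2/d}.
\]

(b) Run the same procedure with $\nu=\mu_I$, $\omega_0=0$ and $g=k$, moving whole points in batches of $c$.

(c) Put $T=\frac1c\sum_i|x_i|^\theta$. Sort the points by decreasing norm and cut them into blocks of $2^ic$ points, $i=0,1,\dots$, with the last block possibly shorter. Block $0$ is one cluster, of variance at most $T^{2/\theta}$. Block $i\ge1$ lies in the ball of radius $(2^{1-i}T)^{1/\theta}$. By (b), it costs at most $CT^{2/\theta}2^{i(1-2/d-2/\theta)}$. The exponent is positive, and summing over $2^i\le k$ gives the claim. \qed

\subsection{Proof of Lemma \ref{l:complete}}

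Round each $\nu_j$ to $\omega_j$ by Lemma~\ref{l:round}(a), and put $\bar\omega=\frac1c\sum_j\omega_j$. By subadditivity and concavity,
\[
\W^2(\bar\nu,\bar\omega)\le\frac1c\sum_j\W^2(\nu_j,\omega_j)\le\Delta^2,\qquad\Delta:=CM(1+g_0(y))^{1/2-1/d}.
\]
Match the $|I|$ atoms of $\bar\omega$ optimally to those of $\mu_I$, and let $q_j$ consist of the indices matched to $\omega_j$. Then
\[
\frac1c\sum_j\W^2(c\mu_{q_j},\omega_j)\le\W^2(\mu_I,\bar\omega)\le\big(\W(\mu_I,\bar\nu)+\Delta\big)^2.
\]
Also $\frac1c\sum_j\W^2(\nu_j,\mu_I)\le e(y)$. Apply the triangle inequality along $c\mu_{q_j},\omega_j,\nu_j,\mu_I$, and then Minkowski's inequality in $j$. \qed

\subsection{Proof of Lemma \ref{l:flux}}

Put $\sigma=(\bar\nu-\mu_I)/2$. Subadditivity gives $\W(\bar\nu,\mu_I+\sigma)\le2^{-1/2}\W(\bar\nu,\mu_I)$, so $\W(\bar\nu,\mu_I)\le4\W(\mu_I+\sigma,\mu_I)$. Since $\sigma^-\le\mu_I/2$, we can remove the common nonnegative part $(1-\delta)\mu_I-\sigma^-$ and obtain
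\[
\W(\mu_I+\sigma,\mu_I)\le\W(\delta\mu_I+\sigma^+,\delta\mu_I+\sigma^-).
\]
Replace $\delta\mu_I$ by $\delta\lambda'\one_B$ and $\sigma^\pm$ by $\sigma^\pm*\eta_s$. The cost of these replacements is covered by the first two terms of the claim. The two resulting densities are at least $\delta\lambda'$ on $B$. By the definition of $J_y$, their difference is $\sigma*\eta_s=-\frac12\dv(J_y-U)$. Now (E1) gives the third term. \qed

\subsection{Proof of Lemma \ref{l:local}}

We choose $A$ large, then an integer $L$ large, and then $K$ large. The notation $O_A$ hides constants depending only on $A$ and $d$. We use the scales
\[
r\ge L^6,\qquad s=Lr,\qquad w=r^4,\qquad M=r^8,
\]
where the integer $r$ is chosen in Step 1. The letters $D$, $\tau$ and $B$ denote cubes of the nested $r$-, $w$- and $M$-grids. Flux is taken at scale $s$.

\medskip\noindent\emph{Step 1: choice of scale.}
Let $\xi$ be the displacement of a uniformly random arc of the optimal routing. By \eqref{eq:upper}, $\E|\xi|^2\le C_0$. Put $r_0=L^6$ and $r_{t+1}=r_t^8$. Let $\mathcal F_t$ be generated by the sample and by the cube of the $r_t$-grid in which the arc starts. These $\sigma$-fields decrease. Define
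\[
f_t=\E[\xi\one_{|\xi|\le r_t}\mid\mathcal F_t],\qquad b_t=\E[\xi\one_{r_t<|\xi|\le r_{t+1}}\mid\mathcal F_{t+1}].
\]
Then $\E[f_t\mid\mathcal F_{t+1}]=f_{t+1}-b_t$. Hence, in $L^2(\Pb)$,
\[
\|f_t-\E[f_t\mid\mathcal F_{t+1}]\|^2\le\|f_t\|^2-\|f_{t+1}\|^2+2\sqrt{C_0}\,\|b_t\|.
\]
Moreover, $\sum_t\|b_t\|^2\le C_0$ and $\sum_tr_t^2\,\Pb(|\xi|>r_t)\le2C_0$. Choose $t_0$ with $C_0(3+2\sqrt{t_0})/t_0\le L^{-4}$. Averaging over $t<t_0$, we find a nonrandom $t$ such that
\begin{equation}\label{eq:scale}
r_t^2\,\Pb(|\xi|>r_t)+\|f_t-\E[f_t\mid\mathcal F_{t+1}]\|^2\le L^{-4}.
\end{equation}
Put $r=r_t$. Then $M$ ranges over a finite set that does not depend on $K$ or $c$.

On each $D$, let $f$ be the mean of $\xi\one_{|\xi|\le r}$ over the arcs starting in $D$. Let $f_B$ be the $\mu$-mean of $f$ on $B$. Let $\ell_B$ be the mass of the arcs longer than $r$ that start or end in $B$.

\medskip\noindent\emph{Step 2: good cubes.}
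Call a routing of the retained points in $\tau$ \emph{admissible} if every arc of nonzero length has both endpoints at distance at least $s$ from $\R^d\setminus\tau$. Its flux then vanishes outside $\tau$. For $v\in\R^d$, put
\[
G(\tau,v)=\inf_{y\text{ admissible}}\Big\{e(y)+Ls^2g(y)+L\|J_y-v\one_\tau\|_2^2\Big\}.
\]
This is an infimum of a Borel function over a Borel set, so it is universally measurable. Collapsing all arcs shows that
\begin{equation}\label{eq:Gbound}
0\le G(\tau,v)\le Ls^2\mu(\tau)+L|v|^2|\tau|.
\end{equation}

For each $B$ and $v$, fix a unit vector $n\perp v$ and define
\[
\psi(x)=\min\{\dist(\langle n,x\rangle,r^6\Z),\ \dist(x,\R^d\setminus B)\},\qquad U=\langle\nabla\psi,n\rangle v-\langle\nabla\psi,v\rangle n.
\]
The field $U$ is divergence-free, vanishes outside $B$ and satisfies $|U|\le2|v|$. It is constantly $v$ or $-v$ on every $\tau$ that is farther than $r^6$ from $\R^d\setminus B$ and avoids the hyperplanes $\langle n,x\rangle\in\frac12r^6\Z$. The remaining cubes fill a fraction $O(r^6/M+w/r^6)=O(r^{-2})$ of $B$. So there are nonrandom signs $\chi_\tau=\chi_\tau(v)$ with
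\begin{equation}\label{eq:laminate}
\Big\|U-\sum_{\tau\subset B}\chi_\tau v\one_\tau\Big\|_2^2\le C|v|^2r^{-2}|B|.
\end{equation}

Fix a $1/L$-net $\mathcal V$ of the ball of radius $A^2$, of size $O_A(L^d)$. Put $\lambda=\mu(B)/|B|$ and $\lambda'=k_B/|B|$. Call $B$ \emph{good} if
\begin{enumerate}
\item[(G1)] $1/A\le\lambda\le A$;
\item[(G2)] $e_B\le A\mu(B)$ and $r^2\ell_B+\int_B|f-f_B|^2d\mu\le AL^{-4}\mu(B)$;
\item[(G3)] $\sum_{D\subset B}(\mu(D)-\lambda|D|)^2\le A\mu(B)$ and $\W^2(\mu_{I_B},\lambda'\one_B)\le A^2\mu(B)$;
\item[(G4)] $\sum_{\tau\subset B}G(\tau,\chi_\tau v)\le\sum_{\tau\subset B}G(\tau,v)+|B|/L$ for every $v\in\mathcal V$.
\end{enumerate}
For large $L$, (G1) implies $\lambda'\ge1/(2A)$.

\medskip\noindent\emph{Step 3: most points lie in good cubes.}
By \eqref{eq:upper}, \eqref{eq:scale} and Markov's inequality, the cubes violating (G2) contain an expected fraction at most $(C_0+2)/A$ of the sample.

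For (G1), let $B$ be the cube containing $x_1$, and let $\rho_B$ be the average of $\rho$ on $K^{-1/d}B$. Given $x_1$, the variable $\lambda$ has mean $(1-1/N)\rho_B+1/(c|B|)$ and variance at most $\rho_B/|B|$. As $K\to\infty$, Lebesgue's differentiation theorem gives $\rho_B\to\rho(\hat x_1)$ almost surely. By Chebyshev's inequality, the expected fraction of points in cubes violating (G1) is therefore at most $\Pb(\rho(\hat x_1)\notin[3/A,A/3])+1/A$ for large $L$ and $K$.

Next, condition on which cube of the $M$-grid contains each point. This determines the sets $I_B$ and whether (G1) holds. Fix $B$ satisfying (G1), and suppose first that its points are independent and uniform in $B$. The two left sides of (G3) have expectations at most $\mu(B)$ and $CA\mu(B)$, the latter by (E2). So (G3) holds with its right sides halved, except with probability $C/A$.

For (G4), put $\Delta_\tau=G(\tau,-v)-G(\tau,v)$. Reflecting the points of one cube $\tau$ through its center preserves the law of the sample. It changes the sign of $\Delta_\tau$ and leaves the other differences unchanged. Hence the $\Delta_\tau$ are centered and uncorrelated. By \eqref{eq:Gbound}, $\E\Delta_\tau^2=O_A(L^2s^4w^{2d})$. Apply Chebyshev's inequality to $\sum_{\chi_\tau=-1}\Delta_\tau$ and take a union bound over $\mathcal V$. Then (G4) holds with $|B|/(2L)$ in place of $|B|/L$, except with probability
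\[
O_A\big(L^{d+4}s^4(w/M)^d\big)=O_A(L^{d+8}r^{4-4d})\le1/A.
\]

For a general density, couple each point maximally with a uniform point of its own cube. The expected fraction of points that move is at most the $L^1$ distance between $\rho$ and its average over the grid of side $MK^{-1/d}$. This tends to zero as $K\to\infty$. By Markov's inequality, the moved $\mu$-mass is therefore $o(1)$ in every cube satisfying (G1), apart from cubes containing an expected fraction $o(1)$ of the sample.

The quantities in (G3) and (G4) change by at most a constant times the moved mass, where the constant depends only on $A,L,M,d$. For (G3) this is immediate. For $G$, move a point by deleting it with its arcs and reinserting it with collapsed arcs. This preserves admissibility and does not increase $e$. It changes $g$ by $O(1/c)$, and it changes the flux, which is uniformly bounded, by $O(1/c)$ in the supremum norm. So the slack above absorbs the change when $K$ is large.

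Altogether, the cubes that are not good contain an expected fraction at most
\[
\Pb\big(\rho(\hat x_1)\notin[3/A,A/3]\big)+C/A
\]
of the sample. We choose $A$ so that this is at most $\varepsilon$.

\medskip\noindent\emph{Step 4: the flux in a good cube is nearly constant.}
Fix a good cube $B$. Call $D\subset B$ \emph{irregular} if $|\mu(D)-\lambda|D||>\lambda|D|/L$. For such a cube,
\[
\mu(D)+\lambda|D|\le3L^2(\mu(D)-\lambda|D|)^2/(\lambda r^d).
\]
Call $D$ \emph{marginal} if it is within distance $2s$ of the boundary of the cube $\tau$ containing it, and \emph{active} if it is neither irregular nor marginal. By (G1) and (G3), the total volume and the total mass of the inactive cubes are both
\begin{equation}\label{eq:inactive}
O_A(L^2r^{-d}+s/w)|B|=O_A(L^{-2}s^{-2})|B|.
\end{equation}
Here we used $d\ge3$ and $r\ge L^6$.

\emph{Keep} the optimal arcs of length at most $r$ that start at a retained point in an active cube of $B$. Collapse the other arcs of the retained points. This gives an admissible routing $y^\tau$ in every $\tau\subset B$, with $\sum_\tau e(y^\tau)\le e_B$.

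To bound $g(y^\tau)$, compare its measures $\nu_j$ with the restrictions of $c\mu_{q_j}$ to $\tau$. These restrictions are integer-valued, and their average is $\mu|_\tau$. A kept arc has both endpoints in one cube $\tau$. It follows that $\sum_\tau g(y^\tau)\le4m+1$, where $m$ is the mass of the optimal arcs that start or end in $B$ and are not kept. Such an arc is of one of four kinds:
\begin{itemize}
\item it is longer than $r$;
\item it starts at a set-aside point of $B$;
\item it starts in an inactive cube of $B$;
\item it enters $B$ from outside and ends in a marginal cube.
\end{itemize}
Both the starts and the ends of the optimal arcs are distributed as $\mu$. So (G2) and \eqref{eq:inactive} give
\begin{equation}\label{eq:gsmall}
s^2\sum_\tau g(y^\tau)=O_A(L^{-2})|B|.
\end{equation}

Let $J=\sum_\tau J_{y^\tau}$. Let $\phi$ be the field equal on each $D$ to $|D|^{-1}c^{-2}\sum\xi_{ij}$, summed over the kept arcs starting in $D$. Since $|\nabla\eta_s|\le Cs^{-d-1}$,
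\[
|J(z)-\phi*\eta_s(z)|\le\frac C{Ls^dc^2}\sum_{\text{kept},\ |x_i-z|\le2s}|\xi_{ij}|.
\]
The arcs in this sum start in active cubes, so their mass is $O_A(s^d)$. Applying Cauchy--Schwarz and integrating in $z$ gives $\|J-\phi*\eta_s\|_2^2=O_A(L^{-2})e_B$.

Put $v_0=\lambda f_B$, so that $|v_0|\le A^{3/2}$ by (G1) and (G2). On inactive cubes, $\phi=0$. On active cubes, $\phi=f\mu(D)/|D|$, apart from the contribution of the set-aside points, whose squared $L^2$ norm is at most $r^{2-d}$. Hence (G2) and \eqref{eq:inactive} give $\|\phi-v_0\one_B\|_2^2=O_A(L^{-2})|B|$. Convolution with $\eta_s$ is a contraction on $L^2$, and $\|\one_B*\eta_s-\one_B\|_2^2\le C(s/M)|B|$. So the point $v\in\mathcal V$ nearest to $v_0$ satisfies $\|J-v\one_B\|_2^2=O_A(L^{-2})|B|$. Together with \eqref{eq:gsmall}, this proves
\begin{equation}\label{eq:Gsum}
\sum_{\tau\subset B}G(\tau,v)\le e_B+O_A(|B|/L).
\end{equation}

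\medskip\noindent\emph{Step 5: closing the flux inside the cube.}
By (G4), the bound \eqref{eq:Gsum} also holds with $\chi_\tau v$ in place of $v$. Choose nearly minimizing routings for the $G(\tau,\chi_\tau v)$, and combine them into one routing $y$ of $I_B$. Since $g$ is subadditive and $e_B=O_A(|B|)$, \eqref{eq:laminate} gives
\[
e(y)\le e_B+O_A(|B|/L),\qquad s^2g(y)+\|J_y-U\|_2^2=O_A(|B|/L).
\]
Apply Lemmas~\ref{l:complete} and \ref{l:flux} with $\delta=L^{-1/2}$, and use (G3). We obtain
\[
\sqrt{h(I_B)}\le\sqrt{e_B}+O_A\big(L^{-1/4}+L^{1/d-1/2}\big)\sqrt{|B|}.
\]
Hence $h(I_B)\le e_B+O_A(L^{-1/6})\mu(B)$. For large $L$, every good cube satisfies \eqref{eq:good}, and $M^d\ge A/\varepsilon$. \qed

\subsection{Proof of Theorem \ref{th:many}}\label{A:many}

We give each arm a different translate of one optimal clustering. The rescaled data lie in a cube of side $CK^{1/d}$, so $V^*\le C$ by Lemma~\ref{l:round}(b). Fix $\zeta\in(0,1)$ and an optimal $P$, and put $\xi_i=m_p-x_i$ for $i\in p$. Since $\sum_{t\ge0}2^t\one_{|\xi_i|>2^t}\le2|\xi_i|$, there is $r\in[1,R]$, with $R=R(\zeta)$ nonrandom, such that
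\[
r\sum_i|\xi_i|\one_{|\xi_i|>r}\le\zeta N.
\]
Let $p'=\{i\in p:|\xi_i|\le r\}$. At most $\zeta N$ indices are excluded from these sets. Since $\sum_{i\in p}\xi_i=0$,
\begin{equation}\label{eq:means}
\sum_p|p'|\,|m_{p'}-m_p|^2\le r\sum_p\Big|\sum_{i\in p\setminus p'}\xi_i\Big|\le\zeta N,
\end{equation}
where empty sets $p'$ are ignored.

Let $\gamma=\mathcal N(0,s^2\mathrm{Id})$, with $s\ge2R$ and $32R^4/s^2\le\zeta$. Let $Z,Z'$ be independent with law $X_{p'}$ centered at its mean, so that $|Z|\le2R$. By (E3) and the inequality $e^t\le1+t+t^2$ for $|t|\le1$,
\[
\W^2(X_{p'}*\gamma,\delta_{m_{p'}}*\gamma)\le2s^2\big(\E e^{\langle Z,Z'\rangle/s^2}-1\big)\le32R^4/s^2\le\zeta.
\]
Put $a=\sqrt{\zeta/d}$. For large $c$ we can choose $u_1,\dots,u_c$ from a fixed finite subset of $a\Z^d$ so that their uniform law $\kappa$ satisfies $\W(\kappa,\gamma)\le2\sqrt\zeta$. With \eqref{eq:means}, this gives
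\begin{equation}\label{eq:smooth}
\sum_p\frac{|p'|}c\,\W^2(X_{p'}*\kappa,\delta_{m_p}*\kappa)\le C\zeta K.
\end{equation}

Let $n(D)$ be the number of points in a cube $D$ of the $a$-grid. Only $O_\zeta(K)$ cubes can be occupied. So for fixed $u\in a\Z^d$,
\[
\E\sum_D|n(D)-n(D+u)|\le N\|\rho(\cdot+K^{-1/d}u)-\rho\|_1+O_\zeta(\sqrt{NK})=o(N).
\]
Match as many points of each $D$ as possible to points of $D+u_j$. We obtain injections $\pi_j:E_j\to[N]$ with $|x_{\pi_j(i)}-x_i-u_j|\le\sqrt\zeta$ and $\max_j(N-|E_j|)=o(N)$. Here and below, $o(\cdot)$ is meant in probability.

Define a routing by $y_{\pi_j(i),j}=m_p+u_j$ for $i\in p'\cap E_j$, and collapse all other arcs. Then $\sqrt{e(y)}\le\sqrt K(\sqrt{V^*}+\sqrt\zeta)$. Comparing $\nu_j$ with $\sum_p\delta_{m_p+u_j}$ gives $g_0(y)\le2\zeta K+o(K)$.

To bound $\W(\bar\nu,\mu)$, remove the collapsed arcs from both measures, and move each remaining start $x_{\pi_j(i)}$ to $x_i+u_j$. This costs at most $\sqrt{\zeta K}$ in $\W$. We are left with the pairs of measures in \eqref{eq:smooth}, with weights $|p'|/c$, from which the terms with $i\notin E_j$ have been deleted. The two measures of each pair lose equal mass, and the total loss is $o(K)$.

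Deleting mass $t$ from each of two measures on a set of diameter $\Delta$ increases $\W^2$ by at most $t\Delta^2$: restrict an optimal coupling, and couple the remaining mass, which is at most $t$, arbitrarily. Here $\Delta$ is bounded in terms of $\zeta$. Hence $\W^2(\bar\nu,\mu)\le C\zeta K+o(K)$.

Lemma~\ref{l:complete}, with $M=CK^{1/d}$, now gives
\[
\sqrt{H^*}\le\sqrt{V^*}+C\zeta^{1/2-1/d}+o(1).
\]
Since $\zeta$ is arbitrary and $V^*\le H^*$, the lower bound \eqref{eq:lower} completes the proof. \qed

\end{document}
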